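# The Unambiguous Range of the Random Frequency Diverse Array: A Sharp Exponent for Ghosts Formed by Several Scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how long a range window a Random Frequency Diverse Array (RFDA) can observe without ambiguity. With continuously distributed carriers the array has no range period, but $K$ distant scatterers can still imitate a target to within a relative error $\varepsilon$. We call such an imitation a ghost. Every $N$-element frequency diverse array has a ghost within $K(2\pi)^N\varepsilon^{-N/K}$ range cells. We prove that, for small $\varepsilon$ and large $N$, the RFDA attains this limit up to a logarithmic factor per element, uniformly over off-grid directions and ranges. The unambiguous window for $P$ targets therefore has exponent $N/(2P-1)$ in $1/\varepsilon$, and no frequency assignment has a larger one. The proof removes scatterers in groups, by differentiating along the arithmetic relations among their ranges. We also find the exact exponent for one scatterer at every sidelobe level, and treat discrete carriers with a prime number of frequencies.

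**Index Terms:** Frequency diverse array, unambiguous range, ghost target, Turán–Nazarov inequality.

## I. Introduction

A frequency diverse array (FDA) uses different carriers on different elements, so its beampattern depends on range as well as direction [1]. With linearly increasing carriers, the two coordinates are coupled. Liu, Ruan, Wang, and Nehorai [2] removed the coupling by drawing the carriers at random, and named the result the RFDA.

Their analysis takes the unambiguous range as given. For carriers on a raster, this usually means the period of the steering vector. However, two of the three carrier distributions in [2] are continuous, and then there is no period. How long a window can the array really observe, and how does the window shrink when it holds several targets?

Uniqueness theorems are one approach. With continuous carriers, the observing matrix on a fixed grid almost surely has full spark [3], [4]. General results also give noiseless uniqueness for analytic models with random measurements [5]. However, exact uniqueness allows distant scenes to have arbitrarily close echoes.

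Compressive sensing gives stability in a window of $R$ cells. Coherence bounds [2], [3] need $N$ to be at least of order $K^2\ln R$, and restricted isometry bounds for random Fourier samples [6], [7] need at least order $K\ln R$. Neither describes the longer windows that become usable as the noise decreases.

For one scatterer, the question is a recurrence problem. Kac [8] studied the mean frequency of recurrences, and Kahane [9] gave Gaussian-type bounds for random power sums. The closest result is due to Kotowski and Oszmaniec [10]. They showed that the first $\varepsilon$-recurrence for $N$ random frequencies has order $\varepsilon^{-N}$ for small $\varepsilon$, up to factors exponential in $N$. This corresponds to $K=1$.

For several scatterers, the natural tool is Nazarov's inequality for exponential sums [11]. Its discrete version [12] needs a number of samples proportional to the largest frequency, which here is $R$. Combining [11] with a union bound over all $R^K$ range tuples gives only the exponent $N/K^2$.

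In this work, we obtain the sharp exponent $N/K$. We build on Nazarov's idea of removing one term of an exponential sum by differentiation. We also sort configurations by their linear relations, as is done for random linear codes [13]. The new point is that a configuration with $r$ independent ranges, which costs $R^r$ in a union bound, loses $r$ terms in a single differentiation. The main contributions are as follows.

1. We determine the exact exponent of the range at which the sidelobe base first reaches any fixed level (Theorem 1).

2. Let $R_K(\varepsilon)$ be the range of the first ghost, and put $s=\varepsilon^{-1/K}$. For fixed $K$ and sufficiently small fixed $\varepsilon$, we prove that
$$\frac{s}{600\ln s}\le R_K(\varepsilon)^{1/N}\le 7s$$
with probability tending to one as $N\to\infty$. The upper bound holds for every FDA. The lower bound, which is our main result, has a non-asymptotic form (Theorems 2 and 3).

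3. We prove the same law for the observing matrix of [2] when the number of available carriers is prime (Theorem 4).

Section II gives the signal model, and Section III treats the beampattern at long range. Section IV derives the limits for several targets. Section V gives numerical values, and Section VI concludes.

*Notations:* $\chi(t)=e^{j2\pi t}$ and $\mathbb T=\mathbb R/\mathbb Z$. Integrals over tori use Haar probability measure. The operator $\odot$ is the entrywise product, and $I_0$ is the modified Bessel function of order zero. The constants $C,C_0,C_1$ are absolute.

## II. Signal Model and Ghosts

Element $n=0,\dots,N-1$ is located at $\nu_nd$, where $\nu_n=n-(N-1)/2$. It transmits and receives the carrier $f_c+m_n\Delta f$. Let $M\Delta f$ be the nominal bandwidth, and put $u_n=m_n/M$ and $\eta=M\Delta f/f_c\le1$.

Take a target at $(\theta_{\rm t},r_{\rm t})$ as the origin. A scatterer at $(\theta_{\rm s},r_{\rm s})$ has coordinates
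$$q=\frac{2f_cd}{c}(\sin\theta_{\rm t}-\sin\theta_{\rm s}),\qquad x=\frac{2M\Delta f}{c}(r_{\rm t}-r_{\rm s}).$$
Thus $x$ counts range cells. We take $|q|\le1$, which covers all directions for the quarter-wavelength spacing used in [2].

Divide the scatterer's echo entrywise by that of the target, and absorb a common phase into its amplitude. The model of [2] then gives the steering vector
$$[\mathbf b(q,x)]_n=\chi(\phi_n(q,x)),\qquad \phi_n=\nu_nq+u_n\tau_n,\qquad \tau_n(q,x)=x+\eta\nu_nq. \tag{1}$$
The narrowband approximation in [2] sets $\eta=0$ in (1). We allow any $\eta\in[0,1]$.

Unless stated otherwise, the $u_n$ are i.i.d., their density $g$ has total variation at most $2$, and $\mathbb E e^{|u_n|}\le2$. This includes both continuous laws of [2]: the uniform density on $[-1/2,1/2]$ and, for a suitable choice of $M$, the Gaussian density $e^{-\pi u^2}$. Integration by parts and Markov's inequality give
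$$|\mathbb E\chi(tu_n)|\le\frac1{\pi|t|},\qquad \Pr\Big\{\sum_n|u_n|>2N\Big\}\le e^{-N}. \tag{2}$$

A scatterer very close to the target imitates it trivially. We therefore fix $\gamma\in(0,1]$ and exclude the *guard zone*
$$\max_n|\tau_n(q,x)|=|x|+\tfrac12\eta(N-1)|q|<\gamma. \tag{3}$$
For $\eta>0$, the choice $\gamma=\eta/2$ confines this zone to about one beamwidth and one range cell. For $\eta=0$, the zone is a strip in range. We also fix an amplitude bound $B\ge1$.

**Definition 1.** Let $0<\varepsilon<1$. A *$(K,\varepsilon)$-ghost within range $R$* consists of $K$ points $(q_i,x_i)$ outside the guard zone, with $|x_i|\le R$, and amplitudes $|a_i|\le B$, such that
$$\Big\|\mathbf b(0,0)+\sum_{i=1}^Ka_i\mathbf b(q_i,x_i)\Big\|_2\le\varepsilon\sqrt N. \tag{4}$$
The *unambiguous range* $R_K(\varepsilon)$ is the infimum of the $R$ for which such a ghost exists.

The scatterers of a ghost need not lie on a grid or be separated from one another. Throughout, $s=\varepsilon^{-1/K}$.

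## III. The Beampattern of RFDA at Long Range

In this section, we consider one scatterer. The beampattern is $\beta(q,x)=N^{-1}\sum_n\chi(\phi_n(q,x))$. The best amplitude in (4) leaves the relative error $\sqrt{1-|\beta|^2}$, so a single-scatterer ghost is a high sidelobe. Define
$$\mathcal I(\rho)=\sup_{\kappa\ge0}\{\kappa\rho-\ln I_0(\kappa)\}.$$
This is Cramér's rate function for the cosine of a uniform phase. It increases continuously and strictly from $[0,1)$ onto $[0,\infty)$.

**Theorem 1.** For every fixed $\alpha>0$, as $N\to\infty$,
$$\sup_{|q|\le1,\ N\le|x|\le e^{\alpha N}}|\beta(q,x)|\longrightarrow\mathcal I^{-1}(\alpha)$$
in probability. The limit is the same if $q$ is restricted to any one prescribed value.

**Proof:** See Appendix A. $\square$

Hence the sidelobe base first reaches the level $\rho$ at range $e^{N(\mathcal I(\rho)+o(1))}$. Extrapolating the Gaussian limit in [2] would give the exponent $\rho^2$. The true exponent is larger, because $\ln I_0(\kappa)<\kappa^2/4$ for $\kappa>0$.

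## IV. Performance Limits for Several Targets

In this section, we first construct ghosts for an arbitrary FDA. We then show that the RFDA has no ghosts of any kind at substantially shorter range.

### A. A Limit for Every Frequency Assignment

The construction uses the binomial amplitudes familiar from super-resolution [14], but the scatterers may be far apart.

**Theorem 2.** For arbitrary real $u_0,\dots,u_{N-1}$, we have $R_K(\varepsilon)\le K(2\pi s)^N$.

**Proof:** By Dirichlet's approximation theorem, there is an integer $1\le x\le(2\pi s)^N$ such that every $u_nx$ is within $1/(2\pi s)$ of an integer. Then, for every $n$,
$$\Big|\sum_{l=0}^K(-1)^l\binom Kl[\mathbf b(0,lx)]_n\Big|=|1-\chi(u_nx)|^K\le\varepsilon. \tag{5}$$
Divide by the term with $l=\lfloor K/2\rfloor$. The other terms then have amplitudes of modulus at most $1$. Their ranges are nonzero integers of modulus at most $Kx$, so they form a ghost. $\square$

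### B. Removing Several Scatterers at Once

For $\mathbf a=(a_0,\dots,a_k)$, define
$$Q_{\mathbf a}(\boldsymbol\phi)=a_0+\sum_{i=1}^ka_i\chi(\phi_i),\qquad\boldsymbol\phi\in\mathbb T^k.$$
Let $V\subset\mathbb R^k$ be a rational subspace of dimension $r\ge1$, and let $S$ be its image in $\mathbb T^k$, which is a subtorus. The first lemma finds a multiplier that removes $r$ terms and keeps the constant term.

**Lemma 1.** There is a rational vector $\boldsymbol\ell=(\ell_0,\dots,\ell_k)\in[0,1]^{k+1}$ with at least $r$ zero entries such that
$$(\ell_1-\ell_0,\dots,\ell_k-\ell_0)\in V,\qquad\ell_0\ge\frac1{r+1}.$$

**Proof:** The vectors satisfying the first condition form a rational space of dimension $r+1$. Its nonnegative vectors form a pointed rational cone containing the all-one vector. A vector on an extreme ray satisfies $r$ independent active constraints, so it has at least $r$ zero entries.

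By Carathéodory's theorem, the all-one vector is a sum of at most $r+1$ linearly independent vectors on extreme rays. These summands are rational and have entries in $[0,1]$. One of them has $\ell_0\ge1/(r+1)$. $\square$

We fix one such $\boldsymbol\ell$ for each $V$. The second lemma shows that applying it rarely increases the modulus of $Q_{\mathbf a}$ by much.

**Lemma 2.** For all $\mathbf a$, all $\boldsymbol\phi$, and $0<\lambda<1$, with the convention $0/0=0$,
$$\int_S\left|\frac{Q_{\boldsymbol\ell\odot\mathbf a}(\boldsymbol\phi+\mathbf y)}{Q_{\mathbf a}(\boldsymbol\phi+\mathbf y)}\right|^\lambda d\mathbf y\le\frac3{1-\lambda}.$$

**Proof:** Let $D$ be a common denominator of the $\ell_i$, and put $\mathbf v=D(\ell_i-\ell_0)_{i=1}^k\in V\cap\mathbb Z^k$. The circle $\{t\mathbf v:t\in\mathbb T\}$ is a subgroup of $S$, so it suffices to prove the bound on each translate of this circle. The polynomial
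$$G(z)=a_0z^{D\ell_0}+\sum_{i=1}^ka_i\chi(\phi_i)z^{D\ell_i}$$
has degree at most $D$. At $z=\chi(t)$,
$$|G(z)|=|Q_{\mathbf a}(\boldsymbol\phi+t\mathbf v)|,\qquad|G'(z)|=D\,|Q_{\boldsymbol\ell\odot\mathbf a}(\boldsymbol\phi+t\mathbf v)|.$$

The case $G\equiv0$ is trivial. Otherwise $zG'/G=\sum_\zeta z/(z-\zeta)$, summed over the zeros of $G$. On $|z|=1$, write the summand as $\overline{(1-\bar\zeta z)^{-1}}$ if $|\zeta|<1$, and as $1-(1-z/\zeta)^{-1}$ if $|\zeta|\ge1$. This gives
$$\frac{zG'}{DG}=c_0+\overline{F_1}-F_2,\qquad0\le c_0\le1.$$
Each $F_i$ is either zero, or analytic in the open unit disc with positive real part and $F_i(0)\in(0,1]$.

We now use the classical argument for Kolmogorov's inequality. Since $|F_i|^\lambda\cos(\pi\lambda/2)\le\Re F_i^\lambda$, the mean value property and Fatou's lemma give
$$\int_{\mathbb T}|F_i(\chi(t))|^\lambda dt\le\frac1{\cos(\pi\lambda/2)}\le\frac1{1-\lambda}.$$
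The lemma follows from the subadditivity of $t\mapsto t^\lambda$. $\square$

### C. Performance Guarantee for RFDA

Let $C$ be a sufficiently large absolute constant, and put $Z=(NB/\varepsilon)^{CK^2}$. We work under the conditions
$$s\ge\frac{CK^4}{\gamma^2},\qquad1\le R\le Z^{-4}\Big(\frac s{500\ln s}\Big)^N. \tag{6}$$

A *configuration* of size $k\le K$ is a triple $(\mathbf a,\mathbf q,\mathbf x)$ with $\mathbf a\in\mathbb C^{k+1}$, $\|\mathbf a\|_\infty\le B$, $\mathbf q\in[-1,1]^k$, and $\mathbf x\in[-R,R]^k$. Its phase vector at element $n$ is $\boldsymbol\phi_n=(\phi_n(q_i,x_i))_{i=1}^k$, and its *level* is
$$L(\mathbf a,\mathbf q,\mathbf x)=\frac1N\sum_n\ln\max\{|Q_{\mathbf a}(\boldsymbol\phi_n)|,\varepsilon\}.$$
Set
$$A=16KB/\varepsilon,\qquad H=\lceil A^5\rceil,\qquad T=KHN+A(2H+1)^K.$$

**Definition 2.** A *relation* of $\mathbf x$ is a vector $\mathbf h\in\mathbb Z^k$ with $\|\mathbf h\|_\infty\le H$ and $|\mathbf h\cdot\mathbf x|\le T$. Let $V(\mathbf x)$ be the orthogonal complement of the span of the relations. The *rank* of the configuration is $\dim V(\mathbf x)$.

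The rank counts the independent long ranges. For example, a widely spaced progression as in (5) has rank one.

**Lemma 3.** Under (6), with probability at least $1-3e^{-N}$, the following hold for all configurations of size $1\le k\le K$.

1. If the rank is $r\ge1$, and $\boldsymbol\ell$ is the multiplier of $V(\mathbf x)$, then
$$L(\boldsymbol\ell\odot\mathbf a,\mathbf q,\mathbf x)\le L(\mathbf a,\mathbf q,\mathbf x)+r\ln(s/4).$$
2. If the rank is zero, $\varepsilon\le|a_0|\le1$, and all scatterers are outside the guard zone, then
$$L(\mathbf a,\mathbf q,\mathbf x)\ge\ln|a_0|-k\ln(s/2).$$

**Proof:** See Appendix B. $\square$

With this lemma, we obtain the main result.

**Theorem 3.** Under (6), with probability at least $1-3e^{-N}$, the RFDA has no $(K,\varepsilon)$-ghost within range $R$.

**Proof:** Work on the event of Lemma 3. For a configuration of size $k$ with $a_0>0$, define
$$U=L-\ln a_0+k\ln(s/2).$$
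Suppose that a ghost exists. It is a configuration of size $K$ with $a_0=1$. By (4) and Jensen's inequality, $L\le\ln(\sqrt2\,\varepsilon)$. Hence
$$U\le\ln(\sqrt2\cdot2^{-K})<0.$$

As long as the rank $r$ is positive, replace $\mathbf a$ by $\boldsymbol\ell\odot\mathbf a$, delete $r$ scatterers with $\ell_i=0$, and recompute the rank. In one step, $L$ increases by at most $r\ln(s/4)$, and $-\ln a_0$ increases by at most $\ln(r+1)\le r\ln2$. The last term of $U$ decreases by $r\ln(s/2)$. Thus $U$ does not increase.

When the procedure stops, $\varepsilon\le2^{-K}\le a_0\le1$. If no scatterer remains, then $U=0$. Otherwise the rank is zero, and part 2 of Lemma 3 gives $U\ge0$. Both cases contradict $U<0$. $\square$

For fixed $K,B,\varepsilon$, the factor $Z$ is polynomial in $N$. Theorems 2 and 3 therefore give the following law.

**Corollary 1.** Fix $K,B,\gamma,\varepsilon$ with $s\ge CK^4/\gamma^2$. With probability tending to one as $N\to\infty$,
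$$\frac s{600\ln s}\le R_K(\varepsilon)^{1/N}\le7s.$$

The same theorems determine the window for whole scenes.

**Corollary 2.** Let $K=2P-1$ and assume (6). With probability at least $1-3e^{-N}$, the following holds in a window of length $R$ in $x$ and length $1$ in $q$. Take any $P$ targets with amplitude moduli in $[1,B]$, each outside the guard zones of the others. Suppose that at most $P$ scatterers in the window, with amplitude moduli at most $B$, reproduce their echo to within $\varepsilon\sqrt N$. Then the guard zone of every target contains one of these scatterers.

If $B\ge2^K$, this conclusion fails for every FDA in a window of length $K(2\pi)^N\varepsilon^{-N/(2P-1)}$.

**Proof:** If a target is missed, divide the difference of the two echoes entrywise by the echo of that target. The result is a ghost with at most $2P-1$ scatterers, which Theorem 3 excludes. For the converse, form two scenes from the even terms and the negated odd terms of (5). $\square$

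*Remarks:* The exponent differs from that of an unstructured random dictionary. The squared distance from a unit vector in $\mathbb C^N$ to the span of $K$ independent isotropic vectors has the $\mathrm{Beta}(N-K,K)$ law. It is at most $\varepsilon^2$ with probability at most $N^K\varepsilon^{2(N-K)}$. With $NR$ such columns, a given column therefore has no ghost, with high probability, while $R\ll s^{2(N-K)}/N^2$. The window of an FDA is at most about the square root of this.

Theorem 3 is also informative for fixed $N$ larger than a constant times $K^3$. As $\varepsilon\to0$, it gives the exponent $(N-O(K^3))/K$, compared with $N/K$ in Theorem 2.

For $K=1$ and small fixed $\varepsilon$, Theorem 3 excludes ghosts with $|x|\le N$. Theorem 1 then gives $R_1(\varepsilon)^{1/N}\to\exp\mathcal I(\sqrt{1-\varepsilon^2})$ in probability. By the asymptotics of $I_0$, this limit is $(1+o(1))\sqrt{2\pi/e}\,/\varepsilon$ as $\varepsilon\to0$.

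### D. Discrete Carriers

Now let $M$ be an odd prime, let the $m_n$ be independent and uniform on $\{-(M-1)/2,\dots,(M-1)/2\}$, and set $\eta=0$. The range grid of [2] is $x\in\mathbb Z_M$. A *grid ghost* is a solution of (4) with $|a_i|\le B$, $|q_i|\le1$, and $x_i\in\mathbb Z_M\setminus\{0\}$.

**Theorem 4.** If $M>\max\{K,(2\pi s)^N\}$, every assignment has a grid ghost. If $s\ge C$ and
$$Z\le M\le Z^{-1}\Big(\frac s{500\ln s}\Big)^N,$$
then, with probability at least $1-e^{-N}$, there is none.

**Proof:** Under the first hypothesis, the ranges constructed in Theorem 2 are nonzero modulo $M$.

For the second statement, define relations by $\|\mathbf h\|_\infty\le H$ and $\mathbf h\cdot\mathbf x\equiv0\pmod M$. Define $V(\mathbf x)$ from their real span as before. A matrix of $k-r$ independent relations has a nonzero maximal minor of modulus at most $(KH)^K<Z\le M$. The relations are therefore independent modulo $M$, and have exactly $M^r$ solutions $\mathbf x$.

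Consequently, the count in Step 1 of Appendix B holds with $R=M$, with each $\mathbf x$ kept exactly. If $\|\mathbf h\|_\infty\le H$ and $\mathbf h$ is not a relation, then $\mathbb E\chi(\mathbf h\cdot\boldsymbol\phi_n)=0$. Also, $\sum_n|u_n|\le2N$ always holds. Step 2 of Appendix B thus proves part 1 of Lemma 3, with failure probability at most $e^{-N}$.

Rank zero would force $\mathbf x\equiv\mathbf0$. Hence the procedure in the proof of Theorem 3 removes every scatterer, and gives the same contradiction. $\square$

Theorem 4 describes the conditioning of the observing matrix $\boldsymbol\Phi$ of [2] beyond the restricted isometry regime. Fix $K$, and let $N\to\infty$ with $M^{1/N}\to t$, where $t$ is large. Consider all submatrices of $\boldsymbol\Phi/\sqrt N$ formed by $K+1$ columns with distinct ranges. With probability tending to one, the least of their singular values lies between
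$$(K+1)^{-1/2}(1200\,t\ln t)^{-K}\qquad\text{and}\qquad(7/t)^K.$$
For the lower bound, divide a unit coefficient vector by its largest entry, and take $B=1$ and $s=1200\,t\ln t$. For the upper bound, take $s=t/7$.

## V. Numerical Values

Table I evaluates the exponent of Theorem 1, using $\rho=I_0'(\kappa)/I_0(\kappa)$ and $\mathcal I(\rho)=\kappa\rho-\ln I_0(\kappa)$. The Gaussian exponent is accurate for low sidelobes, but underestimates the range of the high sidelobes that create ghosts.

**Table I. Exponent of the first sidelobe at level $\rho$**

| $\kappa$ | $\rho$ | Level (dB) | $\mathcal I(\rho)$ | Gaussian value $\rho^2$ |
|---|---|---|---|---|
| 1 | 0.446 | −7.0 | 0.210 | 0.199 |
| 2 | 0.698 | −3.1 | 0.572 | 0.487 |
| 5 | 0.893 | −1.0 | 1.162 | 0.798 |
| 10 | 0.949 | −0.5 | 1.543 | 0.900 |

## VI. Conclusion

We determined how the unambiguous range of the RFDA depends on the measurement accuracy and the number of targets. At high accuracy, $K$ scatterers reduce the exponent from $N$ to $N/K$. Equally spaced scatterers impose this limit on every FDA, and random carriers attain its exponent against all configurations at once.

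Three points remain open for $K\ge2$. We do not know whether the factor $\ln s$ can be removed. Our guarantee does not cover moderate $\varepsilon$ with large $K$. Finally, under the approximation $\eta=0$, it excludes scatterers at the target's own range, although they are covered when $\eta>0$.

## Appendix A: Proof of Theorem 1

We use the first and second moment methods. Put $\rho=\mathcal I^{-1}(\alpha)$. For $|x|\ge N$, we have $|\tau_n|\ge|x|/2$. Expanding a fixed smooth function $\psi$ on $\mathbb T$ in a Fourier series and using (2) gives
$$\mathbb E\psi(\phi_n(q,x)-t)=\int_{\mathbb T}\psi+O(1/|x|), \tag{7}$$
uniformly in $n$, $q$, and $t$.

*Upper bound.* Fix $\rho'\in(\rho,1)$, and choose $\kappa$ with $\kappa\rho'-\ln I_0(\kappa)>\alpha$. Markov's inequality and (7) give
$$\Pr\{\Re[\chi(-t)\beta(q,x)]\ge\rho'\}=O\big(e^{-N(\kappa\rho'-\ln I_0(\kappa))}\big).$$
Take a union bound over a grid of spacing $N^{-2}$ in $(t,q,x)$, which has $O(N^6e^{\alpha N})$ points. When $\sum_n|u_n|\le2N$, moving to the nearest grid point changes $\chi(-t)\beta$ by $O(1/N)$. Hence the supremum is at most $\rho'+o(1)$ with probability tending to one.

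*Lower bound.* Fix $q$ and $\rho'\in(0,\rho)$. Choose $\kappa$ with $I_0'(\kappa)/I_0(\kappa)=\rho'$, and choose $\xi>0$ with $\mathcal I(\rho')+\kappa\xi<\alpha$. Put
$$w(t)=\frac{e^{\kappa\cos2\pi t}}{I_0(\kappa)},\qquad\Psi_x=\prod_nw(\phi_n(q,x)),\qquad E_x=\{|\Re\beta(q,x)-\rho'|\le\xi\}.$$
Let $R_0=e^{\alpha N}/2$, and let $\mathcal X$ consist of the points $R_0+lN^2$ for integers $0\le l\le R_0/N^3$.

By (7), $\mathbb E\Psi_x=1+o(1)$ uniformly on $\mathcal X$. Under the law tilted by $\Psi_x$, the variables $\cos2\pi\phi_n$ are independent with means $\rho'+o(1)$. Chebyshev's inequality gives $\mathbb E[\Psi_x1_{E_x}]=1+o(1)$. On $E_x$, we have $\Psi_x\le e^{N(\mathcal I(\rho')+\kappa\xi)}=o(|\mathcal X|)$.

Take distinct $x,x'\in\mathcal X$ and integers $(h,h')\ne(0,0)$ with $|h|,|h'|\le N/4$. Then
$$h\tau_n(q,x)+h'\tau_n(q,x')=(h+h')\tau_n(q,x)+h'(x'-x).$$
If $h+h'=0$, this has modulus at least $N^2$. Otherwise its modulus is at least $R_0-N/2-R_0/4$, which exceeds $N^2$ for large $N$. The Fourier coefficients of $w$ beyond $N/4$ have total modulus $O(N^{-2})$. Thus (2) gives
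$$\mathbb E[\Psi_x\Psi_{x'}]=(1+O(N^{-2}))^N=1+o(1).$$

It follows that $\sum_{x\in\mathcal X}\Psi_x1_{E_x}$ has mean $(1+o(1))|\mathcal X|$ and second moment at most $(1+o(1))|\mathcal X|^2$. So some $E_x$ occurs with probability tending to one. Letting $\rho'\uparrow\rho$ and $\xi\downarrow0$ completes the proof. $\square$

## Appendix B: Proof of Lemma 3

*Step 1: Finite nets.* Put $\omega=1/(5NA)$. The function $\ln\max\{|Q_{\mathbf a}(\boldsymbol\phi)|,\varepsilon\}$ is $A/2$-Lipschitz in each of $\mathbf a$ and $\boldsymbol\phi$, for the maximum norm.

Suppose that $\sum_n|u_n|\le2N$, which by (2) fails with probability at most $e^{-N}$. Change each coordinate of a configuration by at most $\omega$. By (1), the average change of $\boldsymbol\phi_n$ in the maximum norm is at most $4N\omega$. Hence $L$ changes by at most $1/2$.

We claim that any family of configurations of rank $r$ contains a deterministic net of at most
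$$\varepsilon^KZR^r \tag{8}$$
members, such that every member of the family is within $\omega$ of a net point with the same size and the same $V$.

There are at most $K(2H+1)^{K^2}$ choices of the size $k$ and the subspace $V$. If $r<k$, form a matrix whose rows are $k-r$ independent relations of $\mathbf x$. Its singular values are at most $KH$. Their product is at least $1$, because the Gram determinant is a positive integer. So the least singular value is at least $(KH)^{-(K-1)}$, and
$$\operatorname{dist}(\mathbf x,V)\le T(KH)^K.$$
The projection of $\mathbf x$ on $V$ has norm at most $\sqrt K R$. Thus the possible $\mathbf x$ are covered by
$$O(\sqrt KR/\omega)^r\,O(T(KH)^K/\omega)^{k-r}$$
sets of diameter $\omega$. The pairs $(\mathbf a,\mathbf q)$ need $O(B/\omega)^{3K+2}$ such sets.

Since $K\le1/\varepsilon$, the quantities $A$, $H$, and $1/\omega$ are at most $(NB/\varepsilon)^{O(1)}$, and $T\le(NB/\varepsilon)^{O(K)}$. The total count is therefore at most $R^r(NB/\varepsilon)^{O(K^2)}$. Choosing one member of the family in each occupied set proves (8) for large $C$.

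*Step 2: Positive rank.* Fix a configuration of rank $r\ge1$, with subspace $V$, subtorus $S$, and multiplier $\boldsymbol\ell$. Put
$$\lambda=1-\frac1{\ln s},\qquad W=\left(\frac{\max\{|Q_{\boldsymbol\ell\odot\mathbf a}|,\varepsilon\}}{\max\{|Q_{\mathbf a}|,\varepsilon\}}\right)^\lambda.$$
Then $0<W\le A$, and $W$ is $A^2$-Lipschitz on $\mathbb T^k$. Since $W\le1+|Q_{\boldsymbol\ell\odot\mathbf a}/Q_{\mathbf a}|^\lambda$, Lemma 2 shows that its average over every coset of $S$ is at most $4\ln s$.

Let $\widetilde W$ be the Fejér mean of $W$ of order $H$ in each coordinate. The Fejér kernel is at most $1/(4Ht^2)$ for $|t|\le1/2$, so its second moment is at most $1/(4H)$. Therefore
$$\|W-\widetilde W\|_\infty\le A^2\sqrt{K/(4H)}\le1/8.$$

The Fourier coefficients of $\widetilde W$ have modulus at most $A$ and vanish for $\|\mathbf h\|_\infty>H$. The terms with $\mathbf h\perp V$ sum to the coset average of $\widetilde W$, which is at most $4\ln s+1/8$ everywhere. None of the other $\mathbf h$ is a relation, so each satisfies
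$$\Big|\sum_ih_i\tau_n(q_i,x_i)\Big|\ge T-KHN=A(2H+1)^K.$$
By (2), these terms together contribute at most $1/\pi$ to $\mathbb E\widetilde W(\boldsymbol\phi_n)$. Consequently, for every $n$,
$$\mathbb EW(\boldsymbol\phi_n)\le5\ln s.$$

Apply Markov's inequality to the product of the independent variables $W(\boldsymbol\phi_n)$, and take a union bound over the nets (8) for $r=1,\dots,K$. Except with probability $K\varepsilon^Ke^{-N}\le e^{-N}$, every net point satisfies
$$\begin{aligned}
\lambda\big[L(\boldsymbol\ell\odot\mathbf a,\mathbf q,\mathbf x)-L(\mathbf a,\mathbf q,\mathbf x)\big]
&\le\ln(5\ln s)+\frac{\ln(ZR^r)}N+1\\
&\le r\ln\frac{es}{100}\le r(\ln s-3.6).
\end{aligned}$$
Here we used $r\ge1$ and $ZR\le(s/(500\ln s))^N$.

Since $(\ln s-3.6)/\lambda\le\ln s-2.6$, the difference of levels is at most $r(\ln s-2.6)$ on the nets. Passing to an arbitrary configuration adds at most $1$, because its net point has the same multiplier. The result is at most $r\ln(s/4)$, which proves part 1.

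*Step 3: Rank zero.* We use the Turán–Nazarov inequality [11], also stated in [12, Theorem 1.1]. If $f(u)=\sum_{i=0}^kc_i\chi(t_iu)$ with real $t_i$, and $E$ is a subset of positive measure of an interval $J$, then
$$\sup_J|f|\le\big(C_0|J|/|E|\big)^k\sup_E|f|. \tag{9}$$

Fix a configuration as in part 2, and put
$$Y_n=\frac1k\ln\frac{|a_0|}{\max\{|Q_{\mathbf a}(\boldsymbol\phi_n)|,\varepsilon\}},\qquad\tau_n^*=\min_i|\tau_n(q_i,x_i)|.$$
We always have $e^{Y_n/2}\le\varepsilon^{-1/2}$.

Suppose that $\tau_n^*>0$. As a function of $u=u_n$, the quantity $f(u)=Q_{\mathbf a}(\boldsymbol\phi_n)$ is an exponential sum with constant term $a_0$ and other frequencies $t_i=\tau_n(q_i,x_i)$. Averaging a function with its shift by $1/(2|t_i|)$ removes the frequency $t_i$ and preserves constants. Doing this for every $i$ expresses $a_0$ as an average of values of $f$. Hence $\sup|f|\ge|a_0|$ on every interval of length $J_n=1+K/\tau_n^*$.

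By (9), the set where $Y_n\ge y$ meets each such interval in measure at most $C_0J_ne^{-y}$. Partition $\mathbb R$ into these intervals. The suprema of $g$ on them sum to at most $1/J_n+2\le3$. Thus $\Pr\{Y_n\ge y\}\le3C_0J_ne^{-y}$, and integration gives
$$\mathbb Ee^{Y_n/2}\le2\sqrt{3C_0J_n}. \tag{10}$$

Next we count the elements with small $\tau_n^*$. Each $\tau_n(q_i,x_i)$ is affine in $n$, and has modulus at least $\gamma$ for some $n$ because the scatterer is outside (3). If its modulus is at most $t\le\gamma/2$ for some $n$, its slope has modulus at least $\gamma/(2N)$. It therefore has modulus at most $t$ for at most $4tN/\gamma+1$ indices. This bound is trivial for $t>\gamma/2$.

For $l>K$, the $l$th smallest $\tau_n^*$ is consequently at least $\gamma(l-K)/(4KN)$. The corresponding $J_n$ is at most $5K^2N/(\gamma(l-K))$. Use (10) for these elements and the trivial bound for the others. Since $N!\ge(N/e)^N$, independence gives
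$$\mathbb E\exp\Big(\frac12\sum_nY_n\Big)\le\varepsilon^{-K/2}\big(C_1K^2/\gamma\big)^{N/2}.$$

Apply Markov's inequality on a net (8) for the family in part 2. By (6), $Z^4\le s^N$. Except with probability $e^{-N}$, every net point therefore satisfies
$$\frac{\ln|a_0|-L}{k}=\frac1N\sum_nY_n\le\ln\frac{C_1K^2}\gamma+\frac12\ln s+2.$$
Passing to an arbitrary member of the family changes $L$ by at most $1/2$, and $\ln|a_0|$ by at most $\omega/\varepsilon\le1/2$. The resulting bound is $\ln(e^3C_1K^2\sqrt s/\gamma)$. By (6), this is at most $\ln(s/2)$ when $C$ is large, which proves part 2.

The three exceptional events have total probability at most $3e^{-N}$. $\square$

## References

[1] P. Antonik, M. C. Wicks, H. D. Griffiths, and C. J. Baker, "Frequency diverse array radars," in *Proc. IEEE Radar Conf.*, 2006.

[2] Y. Liu, H. Ruan, L. Wang, and A. Nehorai, "The random frequency diverse array: A new antenna structure for uncoupled direction-range indication in active sensing," arXiv:1603.08188, 2016.

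[3] T. Huang, Y. Liu, X. Xu, Y. C. Eldar, and X. Wang, "Analysis of frequency agile radar via compressed sensing," arXiv:1808.09124, 2018.

[4] K. V. Mishra, S. Mulleti, and Y. C. Eldar, "RaSSteR: Random sparse step-frequency radar," arXiv:2004.05720, 2020.

[5] G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria, "Analytic inverse problems with finitely many random measurements," arXiv:2608.14324, 2026.

[6] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

[7] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM SODA*, 2016.

[8] M. Kac, "On the distribution of values of trigonometric sums with linearly independent frequencies," *Amer. J. Math.*, vol. 65, pp. 609–615, 1943.

[9] J.-P. Kahane, "Turán's method and compressive sampling," arXiv:1110.4482, 2011.

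[10] M. Kotowski and M. Oszmaniec, "Tight bounds on recurrence time in closed quantum systems," arXiv:2601.10409, 2026.

[11] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, no. 4, pp. 663–717, 1994.

[12] O. Friedland and Y. Yomdin, "An observation on Turán-Nazarov inequality," arXiv:1107.0039, 2011.

[13] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, "LDPC codes achieve list decoding capacity," in *Proc. IEEE FOCS*, 2020.

[14] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, pp. 1309–1331, 1992.
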